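\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\nom}{\mathrm{nom}}

\title{A short proof of the pre-commitment thresholds in General Lotto games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A competitor who announces part of its allocation gives up the protection of randomness, yet it sometimes gains by doing so. For General Lotto games in which both players value the battlefields identically, Paarporn, Chandan, Kovenock, Alizadeh, and Marden determined when a public pre-commitment is beneficial for some valuation vector. Their proof reduces the problem to one battlefield and then computes the opponent's best response in several parameter regimes. We replace both steps with one weighted average of two responses, matching everything and matching nothing. The theorem follows in a few lines, with a correction that its statement requires at exactly equal budgets. The same average yields the supremum of the committing player's payoff for each fixed vector of common valuations. Starting from the known equilibrium characterization, we also give short proofs of their two theorems on a two-battlefield game with asymmetric valuations, in which an indifferent opponent is assumed to withdraw.
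\end{abstract}

\section{Introduction}

The defender of a network, a border, or a market must spread limited resources over many targets while an adversary does the same. Colonel Blotto games and their General Lotto relaxation are standard models of this problem \cite{survey}. Their equilibria are typically random, since an adversary who can predict an allocation can usually beat it cheaply.

Paarporn, Chandan, Kovenock, Alizadeh, and Marden \cite{source} showed that a player can nevertheless profit from fixing part of its allocation in public. Their main theorem gives exact thresholds for this to be possible when the players agree on the values of the battlefields. The purpose of this paper is to prove that theorem without computing a best response to any pre-commitment that the opponent can match. We describe the game and the commitment model before summarizing the argument.

\subsection{Background on General Lotto games}

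Players $A$ and $B$ have budgets $X_A,X_B>0$ and contest the battlefields $\cB=\{1,\dots,n\}$, where $n\ge2$. Each player $i$ independently draws an allocation $\bs{x}_i\in\mathbb{R}_+^n$ from a distribution of its choice, subject to
\[
\mathbb{E}\Big[\sum_{b\in\cB}x_{i,b}\Big]\le X_i .
\]
Battlefield $b$ goes to the larger allocation and is worth $v_{i,b}\ge0$ to player $i$. Valuations are \emph{symmetric} if both players have the same vector $\bs v$, in which case the game is denoted $\mathrm{GL}(X_A,X_B,\bs v)$. Throughout, $\gamma:=X_B/X_A$.

\subsection{A model of public pre-commitments}

The model of \cite{source} has three stages, and the moves in the first two are public.

\smallskip\noindent 1) Player $B$ chooses $\cP\subseteq\cB$ and irrevocably places $p_b\ge0$ on each $b\in\cP$, using at most $X_B$ in total.

\smallskip\noindent 2) Player $A$ chooses a set $\cM\subseteq\cP$ to \emph{match}, paying $p_b$ for each $b\in\cM$ and at most $X_A$ in total. Ties favor $A$, so it wins $\cM$. It \emph{withdraws} from $\cP\setminus\cM$, which goes to $B$.

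\smallskip\noindent 3) The leftover budgets are used in a General Lotto game on $\cB\setminus\cP$.

\smallskip
Player $A$ responds so as to maximize its total payoff. The benchmark for $B$ is the \emph{nominal} game, in which $\cP=\varnothing$.

\subsection{Overview of contributions}

\noindent{\bf Scenario 1 -- Symmetric valuations}: Our proof of the main theorem \cite[Thm.~2.1]{source} rests on the following observation (Lemma~\ref{lem:afford}).

\begin{result}
With symmetric valuations, suppose $A$ can afford to match the entire pre-commitment. Then either matching everything or matching nothing gives $A$ at least its nominal payoff.
\end{result}

For a weaker player $A$, we prove this by giving the first response a weight equal to $A$'s nominal share of the total value. After one linear estimate, the committed amount and the committed value both cancel from the average. Thus $B$ must commit more than $X_A$, and the thresholds come from the cheapest way of doing so (Theorem~\ref{thm:main}). The complete proof is in Section~\ref{sec:proof}. Its only outside ingredient is the classical payoff formula for the nominal game.

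Our statement differs from that of \cite{source} at $X_A=X_B$. The statement there asserts that beneficial pre-commitments can exist at this point, but under the model's tie rule none do. Section~\ref{sec:discussion} explains this and recovers the asserted threshold under a different matching rule. It also extends the argument to a prescribed valuation vector (Theorem~\ref{thm:fixed}).

\smallskip\noindent{\bf Scenario 2 -- Asymmetric valuations}: The other two theorems of \cite{source} concern two battlefields whose values are interchanged between the players. Section~\ref{sec:asym}, which is not needed for the main theorem, reproves them from the known description of the nominal equilibria.

\begin{result}
In this two-battlefield game, suppose $A$ withdraws when indifferent. Under the budget conditions of Theorem~\ref{thm:asym}, a pre-commitment beats $B$'s second-highest equilibrium payoff when there are three equilibria, and its only equilibrium payoff when there is one.
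\end{result}

\subsection{Related literature}

The study of Blotto equilibria runs from Borel \cite{Borel} through Gross and Wagner \cite{GW} to Roberson \cite{Roberson}. Equilibria of the General Lotto game are derived in \cite{Myerson,Hart,KR}, and \cite{survey} is a recent survey. Multi-stage variants allow transfers between allies \cite{KR12}, concessions \cite{concession}, or pre-allocations that are later reinforced \cite{reinforce}.

The closest works are \cite{source} and its precursor \cite{ACC}. The precursor introduced pre-commitments to one battlefield and showed that they cannot help the weaker of two players. It also pointed out that a direct minimax argument is unavailable, because a pre-commitment changes the opponent's strategy set. We know of no proof of the full theorem other than the one in \cite{source}, whose arXiv version is the basis for our citations and comparisons.

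We keep three ideas from \cite{source}: a stronger opponent can simply match, a commitment just above $X_A$ forces withdrawal, and payoffs in the asymmetric game should be compared with the value of $B$'s preferred battlefield. The new step is the linear estimate and average in Lemma~\ref{lem:afford}. The extension in Theorem~\ref{thm:fixed} also uses the standard factor-two estimate for bin packing \cite[Ch.~9]{Vazirani}, which we reprove.

\section{Pre-commitments with symmetric valuations}

This section proves the main theorem. We first recall the payoff formula in terms of which it is posed.

\subsection{Primer on equilibrium payoffs}

For $x,y\ge0$, let
\begin{equation}\label{eq:L}
L(x,y):=\begin{cases}
\dfrac{x}{2y}, & x<y,\\[6pt]
1-\dfrac{y}{2x}, & x\ge y,\ x>0,
\end{cases}
\end{equation}
and let $L(0,0):=1$, since ties favor $A$. (Any value in $[\frac12,1]$ would serve.) For fixed $x>0$, this function is continuous and decreasing in $y$.

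\begin{fact}[\cite{Hart,KR}]
Let $\phi=\sum_{b\in\cB}v_b$. The equilibrium payoffs of $\mathrm{GL}(X_A,X_B,\bs v)$ are $\pi_A^\nom=\phi L(X_A,X_B)$ and $\pi_B^\nom=\phi-\pi_A^\nom$.
\end{fact}

\subsection{Beneficial pre-commitments}\label{sec:proof}

Fix $\phi>0$, and let $\cV$ be the set of valuation vectors with total $\phi$. Write $v_{\mathcal S}=\sum_{b\in\mathcal S}v_b$ and $p_{\mathcal S}=\sum_{b\in\mathcal S}p_b$. By matching $\cM$, player $A$ earns\footnote{Equation (4) of \cite{source} prints $\phi-v_\cM$ for the value contested in stage 3. The model and the proofs there use $\phi-v_\cP$, as we do.}
\begin{equation}\label{eq:payoff}
u_{A,\cM}=v_\cM+(\phi-v_\cP)\,L(X_A-p_\cM,\,X_B-p_\cP).
\end{equation}
Its payoff $u_A$ is the maximum of \eqref{eq:payoff} over all $\cM\subseteq\cP$ with $p_\cM\le X_A$, and $u_B=\phi-u_A$.

\begin{definition}
A pre-commitment is \emph{beneficial} if $u_B>\pi_B^\nom$, or equivalently $u_A<\pi_A^\nom$. Given a \emph{limit value} $\bar v\in[0,\phi]$, player $B$ has an \emph{incentive to pre-commit} if some $\bs v\in\cV$ admits a beneficial pre-commitment with $v_\cP\le\bar v$.
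\end{definition}

\begin{lemma}\label{lem:afford}
For every $\bs v\in\cV$ and every pre-commitment with $p_\cP\le X_A$,
\[
u_A\ge\max\{u_{A,\cP},\,u_{A,\varnothing}\}\ge\pi_A^\nom .
\]
\end{lemma}

\begin{proof}
Both responses are affordable, which gives the first inequality. Put $p=p_\cP$, $v=v_\cP$, and $\ell=L(X_A,X_B)$.

If $X_B\le X_A$, subtracting $p$ from both budgets does not raise the ratio of the smaller to the larger. Hence $L(X_A-p,X_B-p)\ge\ell$, and $u_{A,\cP}\ge v+(\phi-v)\ell\ge\ell\phi$.

If $X_B>X_A$, then $X_A=2\ell X_B$. We use the estimate
\begin{equation}\label{eq:linear}
L(x,y)\ge\frac{x}{X_B+y}\qquad\text{for } x,y\in[0,X_B].
\end{equation}
It is immediate when $x=0$ or $x<y$. Otherwise it follows from $1-\frac{y}{2x}\ge1-\frac{y}{x+y}=\frac{x}{x+y}$. Applying it to both responses, with $y=X_B-p$, gives
\begin{equation}\label{eq:average}
\begin{aligned}
\ell\,u_{A,\cP}+(1-\ell)\,u_{A,\varnothing}
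&\ge \ell v+(\phi-v)\,\frac{X_A-\ell p}{2X_B-p}\\
&=\ell v+(\phi-v)\ell=\ell\phi .
\end{aligned}
\end{equation}
So one of the two responses earns at least $\ell\phi=\pi_A^\nom$.
\end{proof}

\begin{theorem}[{\cite[Thm.~2.1]{source}}, corrected at $\gamma=1$]\label{thm:main}
Let valuations be symmetric. For $\gamma\le1$, player $B$ has no incentive to pre-commit. For $\gamma>1$, it has one exactly when
\begin{equation}\label{eq:threshold}
\frac{\bar v}{\phi}>\begin{cases}
1-\dfrac{1}{\gamma(3-\gamma)}, & 1<\gamma<2,\\[8pt]
\dfrac1\gamma, & \gamma\ge2 .
\end{cases}
\end{equation}
Every beneficial pre-commitment, to one battlefield or to several, has $p_\cP>X_A$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:afford} gives the last assertion. Since $p_\cP\le X_B$, it also gives the first. For $\gamma>1$, we claim that an incentive exists exactly when
\begin{equation}\label{eq:criterion}
(\phi-\bar v)\,L(X_A,X_B-X_A)<\pi_A^\nom .
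\end{equation}

A beneficial pre-commitment with $v_\cP\le\bar v$ has $p_\cP>X_A$, and therefore
\[
\pi_A^\nom>u_A\ge u_{A,\varnothing}\ge(\phi-\bar v)\,L(X_A,X_B-X_A).
\]
Conversely, assume \eqref{eq:criterion}. Take $\bs v=(\bar v,\phi-\bar v,0,\dots,0)$ and commit $X_A+\epsilon\le X_B$ to battlefield 1. Player $A$ must withdraw and earns $(\phi-\bar v)L(X_A,X_B-X_A-\epsilon)$. By continuity, this is below $\pi_A^\nom$ for small $\epsilon>0$.

Finally, $\pi_A^\nom=\frac{\phi}{2\gamma}$, while $L(X_A,X_B-X_A)$ equals $\frac{3-\gamma}{2}$ for $\gamma<2$ and $\frac{1}{2(\gamma-1)}$ for $\gamma\ge2$. With these values, \eqref{eq:criterion} is \eqref{eq:threshold}.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

\emph{Comparison with the original proof.} The argument in \cite{source} first merges several battlefields into one, using a case analysis of $A$'s best response and an intermediate value argument. For $1<\gamma\le2$, it then treats three ranges of the committed value. In the middle range, it solves a quadratic for $A$'s indifference point and checks the sign of a second quadratic. Two more ranges arise for $\gamma\ge2$, where the details are omitted. Inequality \eqref{eq:average} makes all of these ranges unnecessary. No merging is needed either, because the two responses in it depend only on the totals $p_\cP$ and $v_\cP$.

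\smallskip\emph{Equal budgets.} The statement in \cite{source} includes $\gamma=1$ in the first line of \eqref{eq:threshold}, and so asserts an incentive whenever $\bar v>\phi/2$. The proof there treats only $\gamma\ne1$, and the assertion fails at $\gamma=1$. Player $A$ can match everything, keep the budgets equal, and earn at least $v_\cP+(\phi-v_\cP)/2\ge\phi/2$.

The asserted threshold becomes correct if a match is required to satisfy $p_\cM<X_A$. Lemma~\ref{lem:afford} then applies whenever $p_\cP<X_A$, and the proof of Theorem~\ref{thm:main} goes through with $\epsilon=0$. This gives no incentive for $\gamma<1$ and gives \eqref{eq:threshold} for all $\gamma\ge1$, while the last assertion becomes $p_\cP\ge X_A$.

\smallskip\emph{Prescribed valuations.} Theorem~\ref{thm:main} allows $\bs v$ to be chosen in $B$'s favor. For a given $\bs v$, committing to several battlefields can be better than committing to one, as noted in \cite{source}. The same average handles this case.

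\begin{theorem}\label{thm:fixed}
Fix symmetric valuations $\bs v\in\cV$ and a limit value $\bar v$. Every beneficial pre-commitment has $p_b>X_A$ for some $b\in\cP$. Over all pre-commitments with $v_\cP\le\bar v$, including the empty one,
\begin{equation}\label{eq:fixed}
\sup u_B=\phi-\min_{\cH}\,(\phi-v_\cH)\,L(X_A,X_B-|\cH|X_A),
\end{equation}
where $\cH$ ranges over the subsets of $\cB$ with $v_\cH\le\bar v$ and $|\cH|X_A<X_B$.
\end{theorem}

We defer the proof to the Appendix. The first assertion appears informally in the introduction of \cite{source}, whose theorem covers it for pre-commitments to one battlefield.

\section{Pre-commitments with asymmetric valuations}\label{sec:asym}

We turn to the game $\mathrm{GGL}(X_A,X_B,\alpha)$ of \cite{source}. It has two battlefields, with $\bs v_A=(\alpha,1-\alpha)$ and $\bs v_B=(1-\alpha,\alpha)$ for some $\alpha\in(0,\frac12]$. Set
\[
k=\frac{\alpha}{1-\alpha},\qquad t=\sqrt{2k},\qquad C=\frac{1+k^3}{k(1+k)} .
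\]

\subsection{Equilibria of the nominal game}

We use the characterization of Kovenock and Roberson, as specialized to this game in \cite{source}. We write its equation solved for the budget ratio.

\begin{fact}[\cite{KR}]\label{fact:GGL}
The equilibria of $\mathrm{GGL}(X_A,X_B,\alpha)$ correspond to the solutions $\sigma>0$ of $R(\sigma)=1/\gamma$, and a solution $\sigma$ gives $B$ the payoff $\pi_B(\sigma)$, where
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c}
 & R(\sigma) & \pi_B(\sigma)\\ \hline
\sigma\le k & C\sigma & 1-\frac{\sigma}{2}\\
k\le\sigma\le\frac1k & \frac{1+k\sigma^2}{\sigma+k/\sigma} & 1-\alpha+\frac\alpha2\left(\frac k\sigma-\sigma\right)\\
\sigma\ge\frac1k & \frac{\sigma}{C} & \frac{C}{2\sigma}
\end{array}
\]
\end{fact}

As in \cite{source}, equilibria are counted by these solutions. The formulas agree at the breakpoints, so both functions are continuous. Since $\pi_B$ is strictly decreasing and $\pi_B(\sqrt k)=1-\alpha$,
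\begin{equation}\label{eq:benchmark}
\sigma>\sqrt k\quad\Longrightarrow\quad\pi_B(\sigma)<1-\alpha .
\end{equation}

\subsection{Payoffs secured by pre-committing}

Suppose $B$ commits $p$ to battlefield 1. Player $A$'s payoffs from matching (if $p\le X_A$) and from withdrawing are
\begin{align*}
u_A^{\mathrm M}&=\alpha+(1-\alpha)L(X_A-p,X_B-p),\\
u_A^{\mathrm W}&=(1-\alpha)L(X_A,X_B-p).
\end{align*}
Following the proofs in \cite{source}, we assume that $A$ withdraws when indifferent. This is needed below only when $\gamma=t(2-t)$.

\begin{lemma}\label{lem:withdraw}
Suppose that $\gamma>1$, or that $t<1$ and $t(2-t)\le\gamma\le1$. Then some pre-commitment gives $B$ at least $1-\alpha$.
\end{lemma}

\begin{proof}
It suffices to make $A$ withdraw from battlefield 1. Scale the budgets so that $X_A=1$. If $\gamma>1$, any $p\in(1,\gamma]$ does this. Otherwise take $p=t$, which is feasible because $\gamma-t\ge t(1-t)>0$. The same inequality gives
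\[
\frac{u_A^{\mathrm W}-u_A^{\mathrm M}}{1-\alpha}
=\frac{t(\gamma-t)}{2(1-t)}-k\ge\frac{t^2}{2}-k=0. \qedhere
\]
\end{proof}

Note that $t(2-t)=\sqrt{8k}-2k$, which is the lower bound on $\gamma$ used in \cite{source}.

\begin{theorem}[{\cite[Thms.~3.1 and 3.2]{source}}]\label{thm:asym}
Consider $\mathrm{GGL}(X_A,X_B,\alpha)$, with $A$ withdrawing when indifferent.

(a) If there are three equilibria and $\gamma\ge t(2-t)$ (in particular, if $\gamma>1$), some pre-commitment gives $B$ more than its second-highest equilibrium payoff.

(b) If there is one equilibrium and $t(2-t)\le\gamma<\min\{1,1/\sqrt{3k}\}$, some pre-commitment gives $B$ more than its equilibrium payoff.
\end{theorem}

\begin{proof}
By \eqref{eq:benchmark} and Lemma~\ref{lem:withdraw}, it is enough to show that the relevant solution exceeds $\sqrt k$ and that $t<1$.

(a) On $[k,\sqrt k]$, the numerator of $R$ increases and its denominator decreases. Hence $R$ is strictly increasing on $(0,\sqrt k]$, and the second-smallest solution exceeds $\sqrt k$. On the middle interval,
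\[
R'(\sigma)=\frac{k(\sigma^2-1)^2+(3k-1)(k+1)\sigma^2}{(\sigma^2+k)^2}.
\]
If $k>\frac13$, then $R$ is strictly increasing everywhere and there cannot be three solutions. So $k\le\frac13$ and $t<1$.

(b) We have $R(1)=1<1/\gamma$, and $R(\sigma)\to\infty$ as $\sigma\to\infty$. The unique solution therefore exceeds $1\ge\sqrt k$. Also $t\le\sqrt2$, so $t\ge1$ would give
\[
t(2-t)\ge2\sqrt2-2>\sqrt{2/3}\ge1/\sqrt{3k},
\]
contrary to the hypothesis.
\end{proof}

\section{Conclusion}

With symmetric valuations, an opponent who can afford every announced bid can always keep its nominal payoff, and a single average over its responses shows this. A pre-commitment can therefore help only by putting a battlefield beyond the opponent's budget. Comparing the cost of doing so with the value gained gives the thresholds of \cite{source} for unequal budgets, as well as the formula \eqref{eq:fixed} for prescribed valuations. In the asymmetric two-battlefield game, an affordable bid can induce a withdrawal that benefits the committing player, so a weaker player can sometimes gain there.

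\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Suppose first that $p_b\le X_A$ for all $b\in\cP$. We show that
\begin{equation}\label{eq:light}
u_A\ge\phi\,L(X_A,X_B),
\end{equation}
which is the first assertion. By Lemma~\ref{lem:afford}, we may assume $X_A<p_\cP\le X_B$. Let $\ell=X_A/(2X_B)$.

Partition $\cP$ into the smallest possible number $m\ge2$ of groups that each cost at most $X_A$ to match. Any two groups together cost more than $X_A$, since otherwise they could be merged. Summing over the pairs $(1,2),\dots,(m-1,m),(m,1)$ gives $mX_A<2p_\cP\le2X_B$. Thus $m\ell<1$.

Let $\cM$ equal each group with probability $\ell$, and let it be empty with the remaining probability. Then $\cM$ is always affordable, $\mathbb E[v_\cM]=\ell v_\cP$, and $\mathbb E[p_\cM]=\ell p_\cP$. By \eqref{eq:linear},
\[
u_A\ge\mathbb E[u_{A,\cM}]\ge\ell v_\cP+(\phi-v_\cP)\frac{X_A-\ell p_\cP}{2X_B-p_\cP}=\ell\phi ,
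\]
which proves \eqref{eq:light}. Neither this argument nor the proof of Lemma~\ref{lem:afford} requires $\phi>0$, $X_B>0$, or $n\ge2$.

Now take any pre-commitment with $v_\cP\le\bar v$, and let $\cH=\{b\in\cP:p_b>X_A\}$. This set satisfies $v_\cH\le\bar v$ and $|\cH|X_A<X_B$, and $A$ cannot match any battlefield in it. Delete these battlefields and reduce $B$'s budget by $p_\cH$. This leaves $A$'s affordable responses and their payoffs \eqref{eq:payoff} unchanged. Applying \eqref{eq:light} to the smaller game gives
\begin{align*}
u_A&\ge(\phi-v_\cH)\,L(X_A,X_B-p_\cH)\\
&\ge(\phi-v_\cH)\,L(X_A,X_B-|\cH|X_A).
\end{align*}
Conversely, for any $\cH$ allowed in \eqref{eq:fixed}, commit $X_A+\epsilon$ to each battlefield of $\cH$ and to no others. This is feasible for small $\epsilon>0$, and $u_A$ tends to the last expression as $\epsilon\downarrow0$. Equation \eqref{eq:fixed} follows.
\end{proof}

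\end{document}
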